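\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ind}{\mathbb{I}}

\title{Differential Privacy Under Class Imbalance:\\ All Class Weights for Nearly the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for imbalanced data are usually trained with class weights, and the right weights depend on a metric that is often chosen after training. Under differential privacy, every retraining spends privacy budget. We show that retraining can be avoided. For $K$ classes, $n$ records and a finite class $\Hc$ of classifiers, we give a single $\eps$-differentially private release from which a classifier can be derived for \emph{every} matrix of misclassification costs in $[0,1]$. With high probability, all of these classifiers have total training cost within $\mathrm{poly}(K,\log n)\cdot\log|\Hc|/\eps$ of the best member of $\Hc$. Up to the $\mathrm{poly}(K,\log n)$ factor, this is the price of a single weighting, and a corresponding bound holds for population risk. The algorithm is not computationally efficient, and its classifiers need not belong to $\Hc$. The second feature is necessary: an $\eps$-private method that selects from $\Hc$ can need a number of examples exponential in $K$. For two classes of public size we also give a polynomial-time reduction. It turns any private weighted learner, pure or approximate, into one that handles all class weights at once, at a polylogarithmic cost in sample size and accuracy.
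\end{abstract}

\section{Introduction}

In \emph{imbalanced learning}, the class of greatest interest, such as fraudulent payments or patients with a rare disease, makes up a small part of the data. Plain accuracy is then uninformative. Practitioners instead report Recall, F1 Score, worst-class accuracy and similar metrics, each of which sets a different exchange rate between the kinds of error. The usual way to meet a given exchange rate is to weight the classes during training \cite{elkan,narasimhan}. Without privacy constraints, one can simply try many weights.

Differential privacy (DP) removes this option, because each fit draws on the same privacy budget. Rosenblatt, Lut, Turok, Avella-Medina and Cummings \cite{source} compare the two standard responses. \emph{In-processing} methods, such as weighted private empirical risk minimization (ERM), commit to one set of weights before training. \emph{Pre-processing} methods release private synthetic data, which can be rebalanced freely afterwards but which degrade in high dimension. In their experiments the best method depends on the metric, and they recommend choosing a method accordingly.

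This leaves a basic question. Can one private release serve every class weighting, as synthetic data does, while costing only as much as a single weighted ERM? The weightings appear to define many different learning problems, so the composition theorem suggests that it cannot. We show that it can, up to factors polynomial in the number of classes and logarithmic in the sample size.

\subsection{Our Contributions}

We begin in Section~\ref{sec:reweight} with a negative result for re-weighting. Consider any $\eps$-DP method that supplies, for each weighting, a nearly optimal member of a class $\Hc$. This covers retraining on a grid of weights, as well as fitting $\Hc$ to rebalanced synthetic data. For a fixed number $K$ of classes, such a method can need $\Omega(\alpha^{-(K+1)/2}/\eps)$ examples per class to reach excess error $\alpha$, even though $\log|\Hc|=O(\log(1/\alpha))$. At $\alpha=1/(6K)$ it can need exponentially many examples in $K$ (Theorem~\ref{thm:lower}).

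Section~\ref{sec:post} removes this cost by allowing classifiers outside $\Hc$. Our main result, Theorem~\ref{thm:main}, applies to any finite list of $M$ \emph{benchmarks}, each consisting of a bounded loss and a predictor to compete with. One $\eps$-DP release competes with all of them, with excess total training loss
\[
\tilde O\big(K^3\log^3 n\cdot\log M/\eps\big)
\]
at constant confidence. The bound does not involve the feature space. It yields classifiers for all cost matrices at once (Corollary~\ref{cor:costs}). For population risk and a finite $\Hc$, it gives sample complexity
\[
\mathrm{poly}(K)\cdot\tilde O\Big(\frac{\log|\Hc|}{\alpha^2}+\frac{\log|\Hc|}{\alpha\eps}\Big)
\]
per class (Corollary~\ref{cor:pop}). Up to the $\mathrm{poly}(K)$ and logarithmic factors, this is the bound for one fixed weighting \cite{klnrs}.

The algorithm of Theorem~\ref{thm:main} is not efficient, and it needs a finite list of benchmarks. For two classes, Theorem~\ref{thm:binary} removes both restrictions through a reduction to any given private weighted learner. All of our results are theoretical, and we have not optimized the logarithmic factors.

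\subsection{Related Work}

\textbf{Private learning with several objectives.} Private weighted ERM \cite{cms,source} and private learning under group or rate constraints \cite{alabi,yaghini} solve one objective per run. Private query release handles many objectives by estimating the loss of every hypothesis \cite{hr}, and Ullman \cite{ullman} extends this approach to many convex minimization problems. The resulting error in total loss grows like $\sqrt n$ and depends on the size of the data domain. For query release both features are unavoidable \cite{buv}. We never estimate these losses. To our knowledge, no earlier method achieves excess total loss polylogarithmic in $n$ for all class weights and a general finite class.

\textbf{One predictor for many losses.} Without privacy, this goal is pursued by omnipredictors \cite{omni,okk} and by decision calibration \cite{zhao}. For two classes, the Probing reduction \cite{probing} trains one classifier per cost, and TreeRank \cite{treerank} builds a score by recursive splitting. We borrow the idea of patching a predictor until no test improves it \cite{multical,toshhsu}. A direct private implementation pays for every patch, whereas ours does not.

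\textbf{Techniques.} Private isotonic regression \cite{isotonic} divides the range of a score and uses disjoint records in different parts. Our two-class reduction follows that pattern. Private set cover \cite{setcover} is an earlier case in which an implicit solution avoids paying for each greedy step. Our determinant argument is a form of the elliptical potential method \cite{dhk}, and our lower bound is a packing argument \cite{ht}.

\section{Preliminaries}

\paragraph{Imbalanced Learning.}
A dataset $D=((x_i,y_i))_{i=1}^n$ has features in an arbitrary set $\X$ and labels in $[K]$, where $K\ge2$. Class $k$ has $n_k$ records, and $n_{\min}=\min_k n_k$.

A \emph{task} is a finite ordered set of actions $\A$ together with a loss $\ell:\X\times\A\to[0,1]^K$. Here $\ell_k(x,a)$ is the loss of taking action $a$ at $x$ when the label is $k$. The total loss of a rule $f:\X\to\A$ is
\[
L_D(\ell,f)=\sum_{i=1}^n \ell_{y_i}(x_i,f(x_i)).
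\]
A \emph{benchmark} is a pair $(\ell,h)$ consisting of a task and a rule for it. The main example is a \emph{cost matrix} $C\in[0,1]^{K\times A}$, for which $\A=[A]$ and $\ell_k(x,a)=C(k,a)$.

For population statements, $P_k$ is the feature distribution of class $k$, and the learner receives $m$ independent examples from each class. Thus $m$ plays the role of the minority sample size. For class weights $\lambda$ in the probability simplex, let
\[
\mathrm{Risk}_{\lambda,C}(f)=\sum_k\lambda_k\,\E_{x\sim P_k}\,C(k,f(x)).
\]
We write $\mathrm{Risk}_\lambda$ when $C(k,a)=\ind[a\ne k]$.

\paragraph{Differential Privacy.}
Two datasets are \emph{neighbors} if one is obtained from the other by replacing a single record.

\begin{definition}[Differential Privacy \cite{dmns}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\eps\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\eps$-DP if this holds with $\delta=0$.
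\end{definition}

We use three standard facts. Privacy parameters add under adaptive composition. Post-processing preserves privacy. If $\mathcal M$ is $\eps$-DP, then replacing $s$ records changes the probability of any event by a factor of at most $e^{\eps s}$ (group privacy). Throughout, $0<\eps\le1$ and $\alpha,\beta\in(0,1)$. The notation $\tilde O$ hides polylogarithmic factors.

\section{Re-weighting Methods for Private Imbalanced Learning}\label{sec:reweight}

Call a method \emph{proper} if its release determines a classifier $h_\lambda\in\Hc$ for every $\lambda$. It does not matter whether $h_\lambda$ is trained directly or fitted afterwards to synthetic data.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/(6K)$, $q=\lfloor(6K\alpha)^{-1/2}\rfloor$ and $G=(q+1)^{K-1}$. There is a class $\Hc$ of $2G$ classifiers with the following property. Suppose a proper $\eps$-DP method uses $m$ examples per class and, for all $P_1,\dots,P_K$, with probability at least $1/2$ satisfies
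\[
\mathrm{Risk}_\lambda(h_\lambda)\le\min_{h\in\Hc}\mathrm{Risk}_\lambda(h)+\alpha\qquad\text{for all }\lambda .
\]
Then $m\ge(G-2)/(12K\alpha\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It places the per-class recalls of the classifiers on a paraboloid, so that $G$ different weightings select $G$ different pairs of classifiers. The same small set of records decides the winner of every pair, so a proper method reveals $G$ bits about those records.

For fixed $K$ and small $\alpha$, the bound is $\Omega(\alpha^{-(K+1)/2}/\eps)$. At $\alpha=1/(6K)$ it is $(2^{K-1}-2)/(2\eps)$, although $|\Hc|=2^K$.

\section{Post-processing Methods for Private Imbalanced Learning}\label{sec:post}

We now release a representation of $x$ that is computed once, and derive the rule for each cost from it by post-processing. Section~\ref{sec:warm} gives the privacy tool, and Section~\ref{sec:main} gives the main algorithm. Section~\ref{sec:metrics} applies it to imbalanced metrics. Section~\ref{sec:binary} gives the efficient reduction for two classes.

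\subsection{Warm-up: Local Search in One Step}\label{sec:warm}

Suppose we have a set $\B$ of $M$ \emph{instructions}, each of which modifies a predictor. A \emph{program} $\pi$ is a finite sequence of instructions, and $\pi b$ denotes $\pi$ with $b$ appended. We want a program that no further instruction improves by much. Greedy search may take many steps to find one. A single draw from the exponential mechanism \cite{mt} is enough, provided its range includes programs of every length.

\begin{lemma}\label{lem:local}
For each dataset $D$, let $s_D$ be a bounded real function on programs. Suppose $|s_D(\pi)-s_{D'}(\pi)|\le2$ for all programs $\pi$ and neighbors $D,D'$. Draw $\pi$ with probability proportional to
\[
w(\pi)=(2M)^{-|\pi|}\exp\big(\eps_0\,s_D(\pi)/4\big).
\]
This is $\eps_0$-DP, and with probability at least $1-\beta_0$,
\[
\max_{b\in\B}\,s_D(\pi b)-s_D(\pi)\le\Delta:=\frac4{\eps_0}\ln\frac{2M}{\beta_0}.
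\]
\end{lemma}

\begin{proof}
The total weight is finite because $\sum_\pi(2M)^{-|\pi|}=2$. Passing to a neighbor changes each weight, and hence the total, by a factor of at most $e^{\eps_0/2}$. This proves privacy.

For each $\pi$ that violates the conclusion, choose a violating instruction $b(\pi)$. Then
\[
w(\pi\, b(\pi))\ge w(\pi)\,e^{\eps_0\Delta/4}/(2M)=w(\pi)/\beta_0 .
\]
The map $\pi\mapsto\pi\, b(\pi)$ is injective. So the violating programs carry at most a $\beta_0$ fraction of the total weight.
\end{proof}

The lemma already suggests a solution for two classes. At the middle weight, find a classifier that cannot be improved by switching any benchmark's positive region to positive, or its negative region to negative. A point classified as negative can then stay negative under every weighting that is less favorable to the positive class, and symmetrically for positive points. Each point remains undecided for only half of the weights, so bisection takes logarithmically many rounds.

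Cost matrices on $K$ classes have no such linear order. We replace the interval of undecided weights by an ellipsoid of undecided loss differences, with one ellipsoid for each point $x$.

\subsection{One Release for All Costs}\label{sec:main}

Let $\B$ be a set of $M$ benchmarks. Each benchmark will also serve as an instruction. Put
\[
T=\lceil7K\ln(n+1)\rceil,\qquad R=\sqrt{K+T},\qquad\eta=1/R^2 ,
\]
and write $\|v\|_W=\sqrt{v^\top Wv}$.

\begin{algo}[One release for all benchmarks]\label{alg:main}
At every $x\in\X$ the algorithm maintains the following objects, all of which are determined by $x$ and the programs released so far:
\begin{itemize}
\item a $K\times K$ matrix $W_t$, with $W_1=I$;
\item for each task, a set $S_t$ of surviving actions, with $S_1=\A$;
\item for each benchmark $(\ell,h)$, a tracked action $a_t\in S_t$, with $a_1=h(x)$.
\end{itemize}
We suppress $x$ and write $\ell(a)=\ell(x,a)$. For $t=1,\dots,T$:
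\begin{enumerate}
\item \emph{Admissible vectors.} Let $\Pi_t$ be the orthogonal projection onto the span of the eigenvectors of $W_t$ with eigenvalue at most $n^2$. Let $V_t=\{v\in\mathrm{range}(\Pi_t):\|v\|_{W_t}\le1\}$.

\item \emph{Elimination.} For $v\in V_t$ and a task $\ell$, let $a^*(v)$ be the first minimizer of $\langle W_tv,\ell(a)\rangle$ over $a\in S_t$. Define
\[
S(v)=\begin{cases}\{a^*(v)\}&\text{if }\|v\|_{W_t}<1/2,\\[2pt]
\{a\in S_t:\langle W_tv,\ \ell(a)-\ell(a^*(v))\rangle\le1/2\}&\text{otherwise.}\end{cases}
\]
For a benchmark with this task, let $a(v)=a_t$ if $a_t\in S(v)$, and $a(v)=a^*(v)$ otherwise.

\item \emph{Instructions.} The instruction $(\ell,h)\in\B$ acts at $x$ by
\[
v\ \longmapsto\ v+\eta\,\Pi_t\big(\ell(a(v))-\ell(a_t)\big).
\]
Let $v^\pi(x)$ be the result of applying the instructions of $\pi$ in order, starting from $v=0$.

\item \emph{Private step.} Draw and release $\pi_t$ as in Lemma~\ref{lem:local}, with $\eps_0=\eps/T$ and $s_D(\pi)=\sum_i v^\pi(x_i)_{y_i}$.

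\item \emph{Update.} With $v_t=v^{\pi_t}(x)$, set
\[
S_{t+1}=S(v_t),\qquad a_{t+1}=a(v_t),\qquad W_{t+1}=W_t+4(W_tv_t)(W_tv_t)^\top .
\]
\end{enumerate}
The rule $f_\ell$ outputs at $x$ the unique action in $S_{T+1}$.
\end{algo}

The vector $W_tv_t$ acts as a rough, unnormalized guess at the label distribution of $x$. Actions that look clearly worse than the leader under this guess are eliminated. The next lemma shows that the algorithm is well defined.

\begin{lemma}\label{lem:geometry}
For every $x$, every task and every sequence of programs, the following hold.
\begin{enumerate}
\item[(i)] $\|\ell(a)-\ell(a')\|_{W_t}^2\le K+t-1$ for all $a,a'\in S_t$.
\item[(ii)] Every instruction maps $V_t$ into $V_t$.
\item[(iii)] $S_{T+1}$ has exactly one element.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\eps$-DP. On every dataset, with probability at least $1-\beta$, every $(\ell,h)\in\B$ satisfies
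\[
L_D(\ell,f_\ell)\le L_D(\ell,h)+\Gamma,\qquad\text{where}\quad\Gamma=\frac{10\,T^3}{\eps}\ln\frac{2MT}{\beta}.
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:main}. In outline, the tracked action starts at the benchmark's choice $h(x)$ and ends at our choice $f_\ell(x)$. If the changes made to it in stage $t$ increased the total loss by much, then appending the instruction $(\ell,h)$ would increase the score by much. Lemma~\ref{lem:local} rules this out for all benchmarks at once. A determinant argument shows that $T$ stages suffice at every $x$.

The number of actions does not appear in Theorem~\ref{thm:main}, so the theorem also applies to bounded surrogate losses with finely discretized predictions. Moreover, $f_\ell(x)$ depends on $\ell$ only through $\ell(x,\cdot)$. Adding the benchmarks $(\ell\cdot\ind[x\in U],h)$ therefore gives the same rule $f_\ell$ the same guarantee inside each subgroup $U$ from a finite family.

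\subsection{Linking to Imbalanced Metrics}\label{sec:metrics}

Let $\Hc$ be a finite class of maps $\X\to[A]$. Take $\B$ to consist of all pairs $(C,h)$ in which $h\in\Hc$ and $C$ has entries in $\{0,1/n,\dots,1\}$. Then $M=|\Hc|(n+1)^{KA}$. For an arbitrary cost matrix $C$, let $f_C$ be the rule of the nearest such matrix.

\begin{corollary}\label{cor:costs}
With probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item[(i)] For every $C\in[0,1]^{K\times A}$, we have $L_D(C,f_C)\le\min_{h\in\Hc}L_D(C,h)+\Gamma+1$.
\item[(ii)] Suppose $A=K$. For every $h\in\Hc$ there is a mixture of the rules $f_C$ whose expected number of errors of each type $(k,a)$, $a\ne k$, exceeds that of $h$ by at most $\Gamma+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Rounding $C$ changes the total loss of any rule by at most $1/2$, which gives (i). For (ii), apply (i) to every probability distribution $C$ on the off-diagonal entries. There are finitely many rules $f_C$, so the minimax theorem gives the mixture.
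\end{proof}

Take $C(k,a)=\lambda_k(n_{\min}/n_k)\ind[a\ne k]$ in part (i). Then every weighted average of the per-class training error rates is within $(\Gamma+1)/n_{\min}$ of the best in $\Hc$. The size of the majority class enters only through $\log n$.

Part (ii) covers nonlinear metrics. Computed from expected counts, the per-class recalls, the worst-class accuracy and the binary F1 Score of $h$ are all matched to within $O(\Gamma/n_{\min})$. Part (ii) is an existence statement. Choosing the mixture for a particular nonlinear metric is a further selection step, over a set of candidates whose size does not depend on $\Hc$.

\begin{corollary}\label{cor:pop}
There is an $\eps$-DP algorithm that uses
\[
m=\tilde O\left(\frac{K^3\big(\log|\Hc|+KA+\log(1/\beta)\big)}{\alpha\cdot\min\{\alpha,\eps\}}\right)
\]
examples per class and has the following guarantee. With probability at least $1-\beta$, for all $\lambda$ and all $C\in[0,1]^{K\times A}$, its release determines a rule $f$ with $\mathrm{Risk}_{\lambda,C}(f)\le\min_{h\in\Hc}\mathrm{Risk}_{\lambda,C}(h)+\alpha$.
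\end{corollary}

The proof is in Appendix~\ref{app:pop}. For the class in Theorem~\ref{thm:lower} with $\alpha=1/(6K)$, this bound is $\mathrm{poly}(K)/\eps$ at constant confidence. Proper methods need $\Omega(2^K/\eps)$ examples on the same problem when $K\ge3$.

\subsection{An Efficient Reduction for Two Classes}\label{sec:binary}

Let the labels be $0$ and $1$. Let $\Phi$ be any family of functions $\phi:\X\times\{0,1\}\to[0,\Lambda]$, where $\Lambda\ge1$, representing the losses of the competing models. For $\theta\in[0,1]$ and a classifier $f$, define
\[
L_\theta(\phi)=(1-\theta)\,\E_{P_1}\phi(x,1)+\theta\,\E_{P_0}\phi(x,0),\qquad
L_\theta(f)=(1-\theta)P_1(f=0)+\theta P_0(f=1).
\]

\begin{definition}
A \emph{weighted learner} for $\Phi$ with sample size $m_0(\tau,\beta)$ receives that many independent draws $(x,y,w)$ from an arbitrary distribution on $\X\times\{0,1\}\times[0,1]$. With probability at least $1-\beta$, it returns a classifier $g$ such that
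\[
\E\big[w\,\ind[g(x)\ne y]\big]\le\inf_{\phi\in\Phi}\E[w\,\phi(x,y)]+\tau .
\]
\end{definition}

Every agnostic learner for $\Hc$ gives a weighted learner for the zero-one losses of $\Hc$. It suffices to keep each example with probability $w$, and otherwise to replace it by a fixed point with a uniformly random label. This preserves privacy. A private minimizer of weighted hinge risk over a bounded domain also qualifies, because the hinge loss dominates the zero-one loss.

In the next theorem the class sizes are public, and neighbors replace a record by another of the same class.

\begin{theorem}\label{thm:binary}
Suppose $\Phi$ has an $(\eps/2,\delta/2)$-DP weighted learner, where $\delta\ge0$. Let $\kappa=\ln(4\Lambda/(\alpha\beta))$. For a universal constant $c>0$, put $\tau_0=c\alpha/\kappa^4$ and $\beta_0=c\alpha\beta/(\Lambda\kappa^6)$. There is an $(\eps,\delta)$-DP algorithm that uses
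\[
O(\kappa^6)\cdot\Big(m_0(\tau_0,\beta_0)+\frac{\kappa}{\tau_0^2}+\frac{\kappa}{\eps\tau_0}\Big)
\]
examples per class and releases a score $p:\X\to\mathbb{Z}$. With probability at least $1-\beta$, for every $\theta\in[0,1]$,
\[
L_\theta\big(\ind[p\ge j(\theta)]\big)\le\inf_{\phi\in\Phi}L_\theta(\phi)+\alpha ,
\]
where the threshold $j(\theta)$ does not depend on the data. Given oracle access to the learner and its hypotheses, the running time is polynomial in the sample size.
\end{theorem}

The proof is in Appendix~\ref{app:binary}. A black-box learner does not provide the local optimality of Lemma~\ref{lem:local}, so we instead improve the score gradually. Each round divides the score range into blocks and moves points within each block. Different blocks use different records, so one round serves all weights at the privacy cost of one. Each move is trimmed so that it does not noticeably hurt any weight.

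\section{Conclusion}

A private learner does not have to commit to its class weights. For finite benchmark classes, one release serves all weights and cost matrices at nearly the privacy cost of one. Under pure DP this is impossible for methods that stay inside the benchmark class. Three questions remain open. We do not know an efficient algorithm for three or more classes, we do not know the optimal dependence on $K$, and we have not evaluated the two-class reduction empirically.

\appendix

\section{Re-weighting Methods and Analysis}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal G=\{0,1/q,\dots,1\}^{K-1}$, which has $G$ elements. For $a\in\mathcal G$ define
\[
r(a)=\Big(a,\ 1-\frac{\|a\|_2^2}{K-1}\Big)\in[0,1]^K,\qquad
\lambda(a)=\frac1{Z_a}\Big(\frac{2a}{K-1},\ 1\Big),
\]
where $Z_a\le3$ makes the entries of $\lambda(a)$ sum to one. For $a'\ne a$,
\begin{equation}\label{eq:margin}
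\langle\lambda(a),r(a)-r(a')\rangle=\frac{\|a-a'\|_2^2}{Z_a(K-1)}\ge\frac1{3Kq^2}\ge2\alpha .
\end{equation}

The domain consists of \emph{ordinary} points $(k,u)\in[K]\times[0,1]$ and \emph{signal} points $(k,z)\in[K]\times\{\pm1\}^{\mathcal G}$. For $a\in\mathcal G$ and $s\in\{\pm1\}$, the classifier $h_{a,s}$ outputs $k$ on $(k,u)$ if $u\le r(a)_k$, and outputs $k$ on $(k,z)$ if $z_a=s$. In all other cases it outputs a fixed label different from $k$.

Fix $z$. Let $P_k$ put mass $2\alpha$ on $(k,z)$, and spread the remaining mass uniformly over the points $(k,u)$. Then
\[
1-\mathrm{Risk}_\lambda(h_{a,s})=(1-2\alpha)\langle\lambda,r(a)\rangle+2\alpha\,\ind[z_a=s].
\]
Since $1-2\alpha>1/2$, \eqref{eq:margin} shows that $h_{a,z_a}$ is the only classifier within $\alpha$ of optimal at $\lambda(a)$. A successful release therefore determines $z$.

Fix a reference vector $z^0$. Couple the samples for $z$ and $z^0$ so that they differ only in their signal points. By Markov's inequality, there are at most $8\alpha Km$ signal points with probability at least $3/4$. So under $z$, with probability at least $1/4$, this bound holds and the release decodes to $z$. By group privacy, under $z^0$ the release decodes to $z$ with probability at least $e^{-8\alpha Km\eps}/4$. Summing over the $2^G$ values of $z$ gives $8\alpha Km\eps\ge(G-2)\ln2$. Finally, $\ln2/8\ge1/12$.
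\end{proof}

\section{Post-processing Methods and Analysis}

\subsection{One Release for All Costs}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
We prove (i) and (ii) together by induction on $t$. Note that $a^*(v)\in S(v)$, so the surviving sets are nonempty and $a_t\in S_t$ throughout.

\emph{Part (i).} For $t=1$ the claim holds because losses lie in $[0,1]^K$. Let $a,a'\in S_{t+1}$. Both $\langle W_tv_t,\ell(a)\rangle$ and $\langle W_tv_t,\ell(a')\rangle$ lie within $1/2$ above the minimum over $S_t$. Hence
\[
\|\ell(a)-\ell(a')\|^2_{W_{t+1}}=\|\ell(a)-\ell(a')\|^2_{W_t}+4\langle W_tv_t,\ell(a)-\ell(a')\rangle^2\le(K+t-1)+1 .
\]

\emph{Part (ii).} Let $v\in V_t$ and $d=\ell(a(v))-\ell(a_t)$. The image $v+\eta\Pi_td$ lies in the range of $\Pi_t$, so we only need to bound its norm. The projection $\Pi_t$ commutes with $W_t$. Together with (i), this gives
\[
\|\Pi_td\|_{W_t}\le\|d\|_{W_t}\le R,\qquad\langle W_tv,\Pi_td\rangle=\langle W_tv,d\rangle .
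\]
If $a_t\in S(v)$, then $d=0$ and there is nothing to prove. If $\|v\|_{W_t}<1/2$, then the image has norm at most $1/2+\eta R=1/2+1/R\le1$. In the remaining case, $a_t$ was eliminated by the margin rule and $a(v)=a^*(v)$, so $\langle W_tv,d\rangle<-1/2$. Then
\[
\|v+\eta\Pi_td\|_{W_t}^2\le1-\eta+\eta^2R^2=1 .
\]

\emph{Part (iii).} It suffices to show that $\|v_t\|_{W_t}<1/2$ for some $t\le T$. Suppose not, and consider the potential
\[
\Psi_t=\det(W_t^{-1}+n^{-2}I).
\]
Let $\nu=\|v_t\|_{W_t}^2\ge1/4$. The Sherman--Morrison formula gives $W_{t+1}^{-1}=W_t^{-1}-\frac4{1+4\nu}v_tv_t^\top$. By the matrix determinant lemma,
\[
\frac{\Psi_{t+1}}{\Psi_t}=1-\frac4{1+4\nu}\,v_t^\top(W_t^{-1}+n^{-2}I)^{-1}v_t .
\]
By (ii), $v_t$ is a combination of eigenvectors of $W_t$ with eigenvalues $\mu\le n^2$. For these, $(\mu^{-1}+n^{-2})^{-1}\ge\mu/2$. The quadratic form is therefore at least $\nu/2$, and
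\[
\frac{\Psi_{t+1}}{\Psi_t}\le1-\frac{2\nu}{1+4\nu}\le\frac34 .
\]
Since $\Psi_1=(1+n^{-2})^K$ and $\Psi_{T+1}>n^{-2K}$, we obtain $(4/3)^T<(1+n^2)^K\le(n+1)^{2K}$. This contradicts $T\ge7K\ln(n+1)$, because $7\ln(4/3)>2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Given $\pi_1,\dots,\pi_{t-1}$, the function $v^\pi$ does not depend on the data. Since $W_t\succeq I$, Lemma~\ref{lem:geometry}(ii) gives $\|v^\pi(x)\|_2\le1$ for all $x$ and $\pi$. So $s_D$ is bounded, and replacing a record changes it by at most $2$. By Lemma~\ref{lem:local}, each stage is $(\eps/T)$-DP. Composition over the $T$ stages gives $\eps$-DP.

\emph{Accuracy.} Apply Lemma~\ref{lem:local} with $\beta_0=\beta/T$ in every stage. With probability at least $1-\beta$,
\begin{equation}\label{eq:localopt}
s_D(\pi_tb)-s_D(\pi_t)\le\Delta=\frac{4T}{\eps}\ln\frac{2MT}\beta\qquad\text{for all }t\le T\text{ and }b\in\B .
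\end{equation}
Fix $b=(\ell,h)$ and put $d_t(x)=\ell(x,a_{t+1})-\ell(x,a_t)$. By the definition of the instruction $b$,
\[
v^{\pi_tb}(x)-v^{\pi_t}(x)=\eta\,\Pi_td_t(x).
\]
So \eqref{eq:localopt} says that $\sum_i(\Pi_td_t(x_i))_{y_i}\le\Delta/\eta$.

The vector $d_t-\Pi_td_t$ is a combination of eigenvectors of $W_t$ with eigenvalues above $n^2$. By Lemma~\ref{lem:geometry}(i), its Euclidean norm is at most $\|d_t\|_{W_t}/n\le R/n$. Hence
\[
\sum_{i=1}^n d_t(x_i)_{y_i}\le R^2\Delta+R .
\]
Now sum over $t$. We have $a_1=h(x)$, and $a_{T+1}=f_\ell(x)$ by Lemma~\ref{lem:geometry}(iii). The sum telescopes to
\[
L_D(\ell,f_\ell)-L_D(\ell,h)\le T(R^2\Delta+R).
\]
This is at most $\Gamma$, because $R^2\le2T$ and $\eps\le1$.
\end{proof}

\subsection{Population Risk}\label{app:pop}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
Run the algorithm of Corollary~\ref{cor:costs} on the $n=Km$ examples, with privacy parameter $\eps'=\min\{\eps,\alpha/8\}$ and confidence parameter $\beta/2$. Given $(\lambda,C)$, use the rule for the cost matrix with entries $\lambda_kC(k,a)$. Its empirical weighted risk is within $(\Gamma+1)/m$ of the best in $\Hc$.

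It remains to pass to the population. We use the generalization property of pure DP \cite{adaptive}, and include its short proof. Condition on the release. By privacy and Bayes' rule, the law of an example of class $k$ given all other examples has density in $[e^{-\eps'},e^{\eps'}]$ with respect to $P_k$. By averaging, the same holds given only the earlier examples. The Azuma--Hoeffding inequality now applies to any event determined by the release. With probability at least $1-\beta'$, its frequency among the examples of class $k$ differs from its $P_k$-probability by at most
\[
e^{\eps'}-1+\xi\le\alpha/4+\xi,\qquad\text{where }\xi=\sqrt{\ln(2/\beta')/(2m)} .
\]

Apply this to the events $\{f\in U\}$, for all classes $k$, all $U\subseteq[A]$ and all $(n+1)^{KA}$ rules $f$. Apply Hoeffding's inequality, with deviation $\xi$, to the events $\{h\in U\}$ for $h\in\Hc$. Take $\beta'=\beta/(4K2^AM)$, so that all of these bounds hold together with probability at least $1-\beta/2$.

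These bounds control the total variation distance between the empirical and true distributions of actions in each class. They therefore control every $\mathrm{Risk}_{\lambda,C}$. The excess risk is at most $(\Gamma+1)/m+\alpha/4+2\xi$, which is at most $\alpha$ for the stated $m$.
\end{proof}

\subsection{The Two-Class Reduction}\label{app:binary}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Set
\[
J=\lceil\log_2(4\Lambda/\alpha)\rceil\ge3,\quad N=2^J,\quad E=\lceil6J^2\ln(64NJ^2/\beta)\rceil,\quad\tau=\frac{\alpha}{256JE}.
\]
The score takes values in $\{0,\dots,N-1\}$ and is initially zero. For $1\le j<N$, let $f_j=\ind[p\ge j]$ and $L_j=L_{j/N}$, and define the regret
\[
\rho_j=L_j(f_j)-\inf_\phi L_j(\phi)\le1 .
\]
Let $j(\theta)/N$ be the grid point nearest to $\theta$. This rounding changes the regret by at most $2\Lambda/N\le\alpha/2$. It is therefore enough to reach $\rho_j\le\alpha/2$ for all $j$.

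Write $L_j(\cdot\,;B)$ for the loss restricted to $B\subseteq\X$. Switching a set $Q$ from label $0$ to label $1$ reduces $L_j$ by
\[
\sigma_j(Q)=(1-j/N)P_1(Q)-(j/N)P_0(Q),
\]
which is nonincreasing in $j$.

\paragraph{The algorithm.} A \emph{block} of level $l\in[J]$ is a dyadic interval $I\subseteq\{0,\dots,N-1\}$ of length $2^l$. Its lower and upper halves are $I^-$ and $I^+$. We run $32J^2$ epochs of $E$ rounds each. Every round draws, uniformly and independently, a direction (up or down), a level $l\in[J]$, and a scale $\gamma\in\{2^{-1},\dots,2^{-3J}\}$.

An upward round performs the following steps in parallel for all blocks $I$ of level $l$, with $B=\{x:p(x)\in I^-\}$.
\begin{enumerate}
\item \emph{Search.} Run a binary search over $j\in I^+$. To probe $j$, call the learner to obtain $g$ with $L_j(g;B)\le\inf_\phi L_j(\phi;B)+\tau$, and estimate $\sigma_j(B\cap\{g=1\})$ to within $\tau$. The probe succeeds if the estimate is at least $\gamma$. Search higher after a success and lower after a failure. If no probe succeeds, do nothing in this block. Otherwise let $j^*$ be the largest successful probe, and let $g$ be its classifier.

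\item \emph{Trim.} For $s\in I^-\cup\{\min I^+\}$, let $Q_s=B\cap\{g=1\}\cap\{p\ge s\}$. Select $s$ so that $\sigma_{j^*}(Q_s)$ is within $\tau$ of its maximum over these values.

\item \emph{Move.} Set $p=j^*$ on $Q_s$.
\end{enumerate}
A downward round is the mirror image, under the exchange of the two labels, $p\mapsto N-1-p$ and $j\mapsto N-j$.

\paragraph{Implementation and privacy.} Each round has at most $2J+1$ steps that access data: a learner call and an estimate for each probe, and the final selection. Each step uses a fresh batch, shared by all blocks. Within a block, records outside $B$ are replaced by a fixed dummy record of weight zero.

For a learner call, fair coins choose the class of each example. An example in $B$ has weight $1-j/N$ if its label is $1$ and $j/N$ if its label is $0$. The weighted risk is then $L_j(\cdot\,;B)/2$, so accuracy $\tau/2$ suffices. Estimates use the Laplace mechanism and selections use the exponential mechanism, each with parameter $\eps/2$. By Hoeffding's inequality, $O(\kappa/\tau^2+\kappa/(\eps\tau))$ examples per class make each of these accurate with probability $1-\beta_0$.

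Replacing a record affects one batch and at most two blocks in that batch, so the algorithm is $(\eps,\delta)$-DP. There are $O(\kappa^6)$ batches, each with at most $N$ calls, and $\tau=\Omega(\alpha/\kappa^4)$. For a small enough $c$, this gives the stated sample size, and all calls are accurate with probability at least $1-\beta/2$. We assume this event below.

\paragraph{No round increases any $\rho_j$ by more than $\tau$.} Consider an upward round. The move in block $I$ affects only thresholds $j$ with $\min I<j\le j^*$, so each threshold is affected by at most one block. At such a threshold, the set switched to label $1$ is empty if $j\le s$. Otherwise it is $Q_s\setminus Q_{s'}$, where $s'=\min\{j,\min I^+\}$. By the choice of $s$,
\[
\sigma_j(Q_s\setminus Q_{s'})\ge\sigma_{j^*}(Q_s)-\sigma_{j^*}(Q_{s'})\ge-\tau .
\]

\paragraph{Some choice makes progress.} Fix $j$, and suppose $\rho=\rho_j\ge\alpha/4$ at the start of a round. Choose $\phi$ with $L_j(f_j)-L_j(\phi)\ge\rho/2$.

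The interval $\{0,\dots,j-1\}$ is a disjoint union of at most $J$ lower halves $I^-$ with $j\in I^+$. Likewise, $\{j,\dots,N-1\}$ is a disjoint union of at most $J$ upper halves $I^+$ with $j-1\in I^-$. On one of the corresponding sets $B$, the loss of $f_j$ exceeds that of $\phi$ by at least $\rho/(4J)$. By symmetry, suppose that $B$ comes from a lower half, so that $f_j=0$ on $B$.

At weight $\theta$, the advantage of $\phi$ over the constant $0$ on $B$ is
\[
(1-\theta)\int_B(1-\phi(x,1))\,dP_1-\theta\int_B\phi(x,0)\,dP_0 .
\]
This is positive at $\theta=j/N$, so the first integral is positive. The advantage is therefore nonincreasing in $\theta$, and it is at least $\rho/(4J)$ at every $j'\le j$.

Call the round \emph{right for $j$} if it draws this direction, this level, and the power of two $\gamma\in(\rho/(16J),\rho/(8J)]$. This scale is available because $2^{-3J}\le\alpha/(64J)$. So the round is right with probability $1/(6J^2)$.

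In a right round we have $\gamma+2\tau\le\rho/(4J)$. Every probe $j'\le j$ then succeeds, and so $j^*\ge j$. The successful probe gives $\sigma_{j^*}(B\cap\{g=1\})\ge\gamma-\tau$. After trimming, the loss at $j$ falls by
\[
\sigma_j(Q_s)\ge\sigma_{j^*}(Q_s)\ge\gamma-2\tau\ge\frac{\rho}{32J}.
\]

\paragraph{Convergence.} For a given $j$ and a given epoch, consider the event that no round is right for $j$ and no round starts with $\rho_j<\alpha/4$. Its probability is at most $e^{-E/(6J^2)}$. By the choice of $E$, with probability at least $1-\beta/2$ this event occurs for no $j$ and no epoch.

Within an epoch, the increases in $\rho_j$ total at most $E\tau=\alpha/(256J)$. Put $\psi=\rho_j-\alpha/4$. If some round of the epoch starts with $\rho_j<\alpha/4$, the epoch ends with $\psi\le E\tau$. Otherwise the epoch contains a right round, and it ends with $\psi$ at most
\[
\Big(1-\frac1{32J}\Big)\rho_j+E\tau-\frac\alpha4\le\Big(1-\frac1{32J}\Big)\psi ,
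\]
where $\rho_j$ and $\psi$ are taken at the start of the epoch. After $32J^2$ epochs, $\psi\le\max\{E\tau,e^{-J}\}\le\alpha/4$. Hence $\rho_j\le\alpha/2$ for every $j$.
\end{proof}

\end{document}
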